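# One model-free event trigger for all detectable Lipschitz systems on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a fraction of its raw measurements suffices to estimate the state of a discrete-time nonlinear system over a lossless, delay-free channel. For every $r\in(0,1]$, we construct an event trigger that transmits at most $rt$ of the first $t$ measurements. It reads the inputs and outputs, but uses no model, no noise bound and no feedback from the estimator. This one trigger works for every continuous system on compact sets whose nominal dynamics are Lipschitz and which admits any robustly stable estimator at all. For each such system, a model-based moving horizon estimator with an arbitrarily slowly growing horizon is robustly globally asymptotically stable. If the disturbances vanish, so do the estimation error and the fraction of transmitted measurements. Lipschitz continuity is the exact threshold: for every weaker concave modulus of continuity, there is a detectable scalar system on which every convergent, deterministic, measurable scheme transmits asymptotically all measurements along some trajectory. The results are qualitative and give no practical bounds on gains or transients.

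**Index terms.** Event-triggered state estimation, moving horizon estimation, detectability, nonlinear systems.

## I. Introduction

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model trajectory to recent data. When every measurement is available, it is well understood which systems can be estimated robustly. The relevant property is detectability, usually expressed as incremental input/output-to-state stability (i-IOSS) [1], [2]. It suffices for robustly stable full information estimation [3], and its exponential version suffices for MHE with a fixed horizon [4].

Less is known when communication is scarce. If the sensor has a model and may encode its data freely, the required bit rate is governed by entropy [5], [6]. The sensors considered here can only decide whether to send their current measurement. For linear Gaussian systems, stochastic triggers of this kind allow arbitrarily small transmission rates [7]. Event-triggered learning reduces communication by updating the prediction model online [8].

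For nonlinear continuous-time systems, the designs in [9], [10] start from a robust observer and guarantee a positive time between events. Sample-based i-IOSS [11] describes detectability from infrequent measurements, but is a stronger requirement than i-IOSS. The closest work is event-triggered MHE (ET-MHE). The scheme in [12] sends a sequence of measurements at each event. Krauss, Lopez and Müller [13] reduce this to a single measurement and prove robust exponential stability under exponential i-IOSS. Their trigger simulates the model and receives data from the estimator. Its savings are observed in simulations, and no bound on the number of events is proved.

This raises three questions. Is detectability alone enough to save transmissions? How many can be saved? What does the sensor need to know? We answer them for continuous systems on compact sets, with an ideal channel and an input known on both sides.

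- **Lipschitz dynamics (Theorem 1).** For any prescribed positive rate, one event-triggering mechanism (ETM) serves all detectable systems with Lipschitz nominal dynamics and given input and output dimensions. It has no model and no feedback channel. An MHE with growing horizon is then robustly stable, and the rate tends to zero with the disturbances. Neither exponential detectability nor differentiability is needed.
- **Any weaker regularity (Theorem 2).** For every non-Lipschitz concave modulus of continuity, some detectable system forces the asymptotic rate one on a disturbance-free trajectory. This holds for all convergent, deterministic, measurable schemes, including model-based ones with feedback.

Theorem 1 is an existence result, and its ETM is not meant for implementation (see Remark 3).

The main step is Lemma 3. It shows that, once each output is known to lie near a short list of values, detectability leaves an arbitrarily small rate of uncertainty. The other tools are adapted from earlier work: the halving algorithm [14], prediction with lists [15], predictors indexed by advice strings [16], and the sharing of a budget among countably many procedures [17]. As in [13], the estimator uses the absence of events as a constraint. The counterexample draws on the idea of secret sharing [18].

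Section II states the problem, Section III presents the scheme, and Section IV proves its stability. Section V treats non-Lipschitz dynamics. Section VI gives two examples that delimit the result further.

## II. Preliminaries and Problem Setup

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\|\cdot\|$ for the maximum norm, which also defines distances and diameters. The cardinality of a set $G$ is $|G|$, and logarithms have base two. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual comparison functions.

Consider the system
$$
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t), \tag{1}
$$
with state $x_t\in\mathbb X\subset\mathbb R^n$, input $u_t\in\mathbb U\subset\mathbb R^m$, disturbance $w_t\in\mathbb W\subset\mathbb R^q$ and output $y_t\in\mathbb R^p$. The sets $\mathbb X,\mathbb U,\mathbb W$ are compact and $0\in\mathbb W$. The maps $f$ and $h$ are continuous, and $f$ takes values in $\mathbb X$. We put $\Delta:=\operatorname{diam}\mathbb X$. A trajectory with $w\equiv0$ is called *nominal*.

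An ETM chooses $\gamma_t\in\{0,1\}$ from the inputs and outputs up to time $t$. If $\gamma_t=1$, the estimator receives $y_t$ without loss or delay. The input and the time are known on both sides. The estimate $\hat x_t$ is a function of a prior $\hat x_0\in\mathbb X$ and of $(u_j,\gamma_j,\gamma_jy_j)_{j<t}$. Its error is $e_t:=x_t-\hat x_t$.

**Assumption 1 (Detectability).** There is a sequence $\theta_t\to0$ such that any two nominal trajectories with the same inputs and outputs on $\mathbb I_{[0,t-1]}$ satisfy $\|x_t-\tilde x_t\|\le\theta_t$.

**Assumption 2 (Lipschitz nominal dynamics).** There is $L\ge1$ such that $\|f(x,u,0)-f(\tilde x,u,0)\|\le L\|x-\tilde x\|$ for all $x,\tilde x\in\mathbb X$ and $u\in\mathbb U$.

**Definition 1 (RGAS, cf. [3]).** An estimator is *robustly globally asymptotically stable* (RGAS) if there is $\beta\in\mathcal{KL}$ such that, for all trajectories, all priors and all $t\ge0$,
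$$
\|e_t\|\le\max\Big\{\beta(\|e_0\|,t),\ \max_{0\le j<t}\beta(\|w_j\|,t-j-1)\Big\}. \tag{2}
$$

Every i-IOSS system satisfies Assumption 1, because $\mathbb X$ is bounded. The assumption is also necessary for an RGAS estimator to exist, even if all measurements are sent. To see this, take two nominal trajectories with the same inputs and outputs, and use the prior $\hat x_0=x_0$ for both. They produce the same estimate, which equals $x_t$ by (2). Hence $\|x_t-\tilde x_t\|\le\beta(\Delta,t)$.

## III. ET-MHE Scheme

The ETM is assembled from finite triggering rules. Each rule locates the output to a prescribed accuracy whenever it stays silent. The ETM tries the rules in turn and suspends those that request too many measurements.

For an integer $b\ge1$, define the quantizer $Q_b(v):=2^{-b}\lfloor2^bv\rfloor$ componentwise if $\|v\|\le b$. Otherwise, $Q_b(v)$ is an overflow symbol. Let $\mathbb A_b\subset\mathbb R^p$ be the finite set of numerical values of $Q_b$ on $\mathbb R^p$.

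**Definition 2 (Block rule).** A *block rule* consists of a level $k$, a length $T$ and a resolution $b$, all positive integers, together with a table. A *run* started at time $s$ is in progress at the times $t\in\mathbb I_{[s,s+T-1]}$ and is completed afterwards. Its history at time $t$ consists of

- the quantized inputs $Q_b(u_s),\dots,Q_b(u_t)$, and
- the pairs $(j-s,Q_b(y_j))$ for the times $j<t$ at which this run made a request.

The table assigns to each history a possibly empty set $A\subseteq\mathbb A_b$ such that the *silent set* $Q_b^{-1}(A)$ has diameter at most $2^{-k}$. The run *requests* $y_t$ if and only if $y_t$ is outside its silent set.

For each $(k,T,b)$ there are finitely many tables. We can therefore list all block rules as $\pi_1,\pi_2,\dots$, in an order that depends only on $m$ and $p$. Let $k_i$ and $T_i$ be the level and length of $\pi_i$. Given a budget $r\in(0,1]$, set
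$$
F_i:=\big\lceil 2^{\,i+k_i+1}\,T_i/r\big\rceil .
$$

A completed run of $\pi_i$ has *failed* if it made more than $r2^{-k_i-1}T_i$ requests. The rule $\pi_i$ is *available* at time $t$ if $t\ge F_i$ and none of its runs started after time $t-F_i$ has failed so far. Since $F_i\ge2^i$, only finitely many rules are available at any time.

**Algorithm 1 (Universal ETM).** At each time $t\ge0$:

1. Consider the available rules whose level exceeds the level of every run in progress. If there are any, start the one with the highest level, breaking ties by index.
2. Let $S_t$ be the intersection of the silent sets of all runs in progress, with $S_t=\mathbb R^p$ if there are none.
3. Set $\gamma_t=1$ if $y_t\notin S_t$, and $\gamma_t=0$ otherwise.

The remote side can reproduce this algorithm. If $y_t$ arrives, it can check which runs requested it. If nothing arrives, no run did. It therefore knows the closed set
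$$
Y_t:=\begin{cases}\{y_t\},&\gamma_t=1,\\ \overline{S_t},&\gamma_t=0,\end{cases}
$$
which always contains $y_t$.

To define the estimator, fix $\eta\in(0,1)$ and horizons $M_t\in\mathbb I_{[1,t]}$ with $M_t\to\infty$. The growth may be arbitrarily slow. At time $t\ge1$, minimize
$$
\eta^{M_t}\|\hat x_{t-M_t|t}-\hat x_{t-M_t}\|^2+\sum_{j=t-M_t}^{t-1}\eta^{t-j-1}\|\hat w_{j|t}\|^2 \tag{3}
$$
over $\hat x_{t-M_t|t}\in\mathbb X$ and $\hat w_{j|t}\in\mathbb W$, subject to
$$
\hat x_{j+1|t}=f(\hat x_{j|t},u_j,\hat w_{j|t}),\qquad h(\hat x_{j|t},u_j,\hat w_{j|t})\in Y_j,\qquad j\in\mathbb I_{[t-M_t,t-1]}. \tag{4}
$$
The feasible set is compact and contains the true trajectory. We take any minimizer and set $\hat x_t:=\hat x_{t|t}$.

The communication bound needs no assumption on the signals.

**Lemma 1.** For arbitrary input and output sequences and all $k,t\ge1$, the runs of level at least $k$ make at most $r2^{1-k}t$ requests during $\mathbb I_{[0,t-1]}$. In particular, $\sum_{j<t}\gamma_j\le rt$.

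*Proof.* By Step 1 of the algorithm, runs of the same level never overlap. The runs of level $\kappa$ that lie within $\mathbb I_{[0,t-1]}$ and do not fail thus make at most $r2^{-\kappa-1}t$ requests. Summing over $\kappa\ge k$ gives $r2^{-k}t$.

Now fix $i$. Let $s_1<\dots<s_c<t$ be the starting times of the remaining runs of $\pi_i$, which are failed or unfinished. Each of them except the last is completed before the next one starts, and so has failed. Availability gives $s_1\ge F_i$ and $s_{j+1}\ge s_j+F_i$. Hence $c\le t/F_i$, and these runs make at most $cT_i\le r2^{-i-k_i-1}t$ requests. Summing over all $i$ with $k_i\ge k$ adds at most $r2^{-k-1}t$. ∎

## IV. Stability Analysis

We have to show that, at every level, some block rule never fails when the disturbances are small. We begin with a robust form of Assumption 1.

**Lemma 2.** Let Assumption 1 hold. For every $\varepsilon>0$ there are $N\ge1$ and $\nu>0$ with the following property. If two trajectories on $\mathbb I_{[t-N,t]}$ have the same inputs and
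$$
\|w_j\|\le\nu,\quad\|\tilde w_j\|\le\nu,\quad\|y_j-\tilde y_j\|\le\nu\qquad\text{for all } j\in\mathbb I_{[t-N,t-1]},
$$
then $\|x_t-\tilde x_t\|\le\varepsilon$.

*Proof.* Choose $N\ge1$ with $\theta_N<\varepsilon$. If no $\nu$ works, take counterexamples with $\nu\to0$ and pass to a convergent subsequence. The limit is a pair of nominal trajectories with equal inputs and outputs for $N$ steps and a final distance of at least $\varepsilon$. This contradicts $\theta_N<\varepsilon$. ∎

A *list* is a nonempty finite subset of $\mathbb R^p$. A *predictor* is a map that assigns a point of $\mathbb R^p$ to inputs $u_0,\dots,u_t$ and lists $\Lambda_0,\dots,\Lambda_t$, for each $t$.

If each of $T$ outputs is close to one of $\ell$ listed values, there appear to be $\ell^T$ possibilities. The next lemma reduces this to an arbitrarily small exponential rate, provided the lists are precise enough.

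**Lemma 3.** Let Assumption 1 hold. For every $\varepsilon_0>0$ and every integer $J\ge1$, there are $\sigma\in(0,\varepsilon_0/24]$ and $N\ge1$ such that the following holds. For all integers $\ell\ge2$ and $T\ge1$ there is a set $E$ of predictors with
$$
\log|E|\le\log J+\Big(N+\frac{\ell^2T}{J}\Big)\log\ell \tag{5}
$$
and with this property: for any inputs, any lists of at most $\ell$ points, and any nominal output sequence $z_0,\dots,z_{T-1}$ for those inputs that satisfies
$$
\operatorname{dist}(z_t,\Lambda_t)\le3\sigma \tag{6}
$$
for all $t<T$, some predictor in $E$ is within $\varepsilon_0/2$ of $z_t$ at all times $t<T$.

*Proof.* *Step 1: Scales.* Apply Lemma 2 and the uniform continuity of $h$ successively for $j=1,\dots,J$, and let $N$ be the largest window length that occurs. This gives numbers $0<\varepsilon_j\le\varepsilon_{j-1}/2$ such that any two nominal output sequences with the same inputs satisfy, for $t\ge N$,
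$$
\max_{s\in\mathbb I_{[t-N,t-1]}}\|z_s-\tilde z_s\|\le\varepsilon_j\quad\Longrightarrow\quad\|z_t-\tilde z_t\|\le\varepsilon_{j-1}/4. \tag{7}
$$
Set $\sigma:=\varepsilon_J/12$. Then $6\sigma\le\varepsilon_j/2\le\varepsilon_{j-1}/4$ for every $j\in\mathbb I_{[1,J]}$.

Call a time $t$ *$j$-critical* if $t<N$, or if $\Lambda_t$ contains two points whose distance lies in $(\varepsilon_j/2,\varepsilon_{j-1}/2]$. These $J$ intervals are disjoint, and a list has at most $\ell^2$ pairwise distances. So each $t\ge N$ is critical for at most $\ell^2$ values of $j$. By averaging, every sequence of lists has an index $j^*$ with at most
$$
K:=N+\lfloor\ell^2T/J\rfloor
$$
critical times in $\mathbb I_{[0,T-1]}$.

*Step 2: Codes.* Number the points of each list lexicographically. The *$j$-code* of $z_0,\dots,z_t$ is the string that records, at each $j$-critical time $s\le t$, the number of the point of $\Lambda_s$ nearest to $z_s$. Ties go to the smaller number.

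Suppose that two nominal output sequences with the same inputs satisfy (6) up to time $t$ and have the same $j$-code. We claim that
$$
\|z_s-\tilde z_s\|\le\varepsilon_j\qquad\text{for all }s\le t. \tag{8}
$$
We use induction on $s$. If $s$ is critical, both outputs are within $3\sigma$ of the same point, which gives (8).

Otherwise $s\ge N$, and (7) gives $\|z_s-\tilde z_s\|\le\varepsilon_{j-1}/4$. The two nearest list points are then at distance at most $\varepsilon_{j-1}/4+6\sigma\le\varepsilon_{j-1}/2$. Since $s$ is not critical, their distance is in fact at most $\varepsilon_j/2$. Therefore $\|z_s-\tilde z_s\|\le\varepsilon_j/2+6\sigma\le\varepsilon_j$, which proves the claim.

*Step 3: Predictors.* Define one predictor for each $j\in\mathbb I_{[1,J]}$ and each string $a\in\{1,\dots,\ell\}^K$. At time $t$, it selects a nominal output sequence $\tilde z_0,\dots,\tilde z_t$ for the given inputs that satisfies (6) and whose $j$-code is a prefix of $a$. It returns $\tilde z_t$, or $0$ if there is no such sequence. This family satisfies (5).

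Given $z$ and the lists, take $j=j^*$ and any $a$ that extends the $j^*$-code of $z$. At each time $t$, the sequence $z_0,\dots,z_t$ is an admissible selection. The length of a code depends only on the lists, so the selected sequence has the same code as $z_0,\dots,z_t$. By (8), the prediction error is at most $\varepsilon_{j^*}\le\varepsilon_0/2$. ∎

Assumption 2 now lets us produce lists of any precision, at a request rate that depends only on their size.

**Proposition 1.** Let Assumptions 1 and 2 hold. For every $k\ge1$ and $\rho>0$, there are $\delta>0$ and a block rule of level $k$ and some length $T$ with the following property. Every run of the rule during which $\|w_t\|\le\delta$ makes at most $\rho T$ requests.

*Proof.* We may assume that the run starts at time $0$.

*Step 1: Parameters.* Choose first an integer $\ell\ge2$ and then an integer $J\ge1$ such that
$$
\frac{n\log L}{\log\ell}\le\frac\rho4,\qquad\frac{\ell^2\log\ell}{J}\le\frac\rho4. \tag{9}
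$$
Put $\varepsilon_0:=2^{-k-2}$, and take $\sigma$ and $N$ from Lemma 3. Choose $a>0$ such that $\|x-\tilde x\|\le a$ implies $\|h(x,u,0)-h(\tilde x,u,0)\|\le\sigma/3$ for all $u\in\mathbb U$. Set $C:=(1+\Delta/a)^n$ and choose $T\ge1$ with
$$
\log C+\log J+N\log\ell\le\rho T/2. \tag{10}
$$
Let $E$ be the corresponding set of predictors.

Cover $\mathbb X$ by at most $(1+\Delta L^T/a)^n$ cubes of side $aL^{-T}$, and pick a point of $\mathbb X$ in each cube that meets it. This gives a set $G$ with
$$
|G|\le CL^{nT}. \tag{11}
$$
By Assumption 2, for each $x_0\in\mathbb X$ there is $\xi^*\in G$ such that, under any common input, the nominal outputs from $x_0$ and $\xi^*$ differ by at most $\sigma/3$ for $T$ steps.

It remains to choose $b$ and $\delta$. Fix a representative in $\mathbb U$ for each quantizer cell that meets $\mathbb U$, and let $\bar u_t$ represent the cell of $u_t$. Write $z_t(\xi)$ for the nominal output from $\xi$ under $\bar u$, and put $\bar y_t:=Q_b(y_t)$.

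Take $b$ so large that no input or output of (1) overflows and $2^{-b}\le\sigma/3$. The first $T$ outputs depend uniformly continuously on the initial state, the inputs and the disturbances. For $b$ large and $\delta$ small enough, we thus also have $\|y_t-z_t(x_0)\|\le\sigma/3$ for $t<T$. Consequently,
$$
\|\bar y_t-z_t(\xi^*)\|\le\sigma\qquad\text{for all }t<T. \tag{12}
$$

*Step 2: The rule.* The rule maintains sets $G_t\subseteq G$ and $E_t\subseteq E$, starting from $G_0=G$ and $E_0=E$. It also stores lists $\Lambda_0,\dots,\Lambda_{t-1}$. For $v\in\mathbb A_b$, let
$$
G_t(v):=\{\xi\in G_t:\|z_t(\xi)-v\|\le\sigma\}.
$$
Call $v$ *popular* if $|G_t(v)|\ge|G_t|/\ell$. Let $P_t$ be a maximal set of popular points with pairwise distances greater than $2\sigma$. The sets $G_t(v)$, $v\in P_t$, are disjoint, so $|P_t|\le\ell$ whenever $G_t\neq\emptyset$. Every popular point is within $2\sigma$ of $P_t$.

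If $P_t$ is empty, the silent set is empty. Otherwise, evaluate the predictors in $E_t$ on the inputs $\bar u_0,\dots,\bar u_t$ and the lists $\Lambda_0,\dots,\Lambda_{t-1},P_t$. Let $c_t$ be a componentwise median of their values, and define
$$
A_t:=\{v\in\mathbb A_b:\ v\text{ is popular and }\|v-c_t\|\le\varepsilon_0\}. \tag{13}
$$
The silent set $Q_b^{-1}(A_t)$ has diameter at most $2\varepsilon_0+2^{-b}\le2^{-k}$.

The update has three cases. Sets that are not mentioned remain unchanged.

- **(a)** $\bar y_t$ is not popular. There is a request. Set $\Lambda_t:=\{\bar y_t\}$ and $G_{t+1}:=G_t(\bar y_t)$.
- **(b)** $\bar y_t$ is popular but not in $A_t$. There is a request. Set $\Lambda_t:=P_t$, and delete from $E_t$ all predictors whose value is farther than $\varepsilon_0$ from $\bar y_t$.
- **(c)** $\bar y_t\in A_t$. There is no request. Set $\Lambda_t:=P_t$.

The update in case (c) does not use the value of $\bar y_t$. Hence, with fixed tie-breaking, $A_t$ is a function of the history in Definition 2. Some histories contain an overflow or an input cell disjoint from $\mathbb U$, or lead to an empty $G_t$ or $E_t$. To these, and to histories that cannot arise, assign the empty set. We have now defined a block rule of level $k$.

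*Step 3: Counting requests.* By (12), $\xi^*$ is never removed. Each occurrence of (a) divides $|G_t|$ by more than $\ell$. By (9) and (11), case (a) therefore occurs at most $\log C+\rho T/4$ times.

In all three cases, (12) gives $\operatorname{dist}(z_t(\xi^*),\Lambda_t)\le3\sigma$. These lists depend only on the sets $G_t$ and the data, and not on $E_t$. By Lemma 3, some predictor evaluated on them is always within $\varepsilon_0/2+\sigma\le\varepsilon_0$ of $\bar y_t$. In case (b) we have $\Lambda_t=P_t$, so this predictor is never deleted.

In case (b), some component of $\bar y_t$ differs from the median by more than $\varepsilon_0$. At least half of the predictors lie at the median or on its other side in that component, and all of them are deleted. By (5) and (9), case (b) occurs at most $\log J+N\log\ell+\rho T/4$ times. Adding the two bounds and using (10) completes the proof. ∎

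**Remark 1.** The test (13) can request a measurement that is very close to its prediction. Such a measurement says little about the current output, but it eliminates many candidate trajectories. This distinguishes the rule from a threshold on the prediction error.

**Theorem 1 (RGAS at every transmission rate).** Fix $r\in(0,1]$, and use Algorithm 1, which depends only on $r$, $m$ and $p$. For every system (1) that satisfies Assumptions 1 and 2, the following statements hold.

1. Along every trajectory, $\sum_{j<t}\gamma_j\le rt$ for all $t$.
2. The estimator (3)–(4) is RGAS.
3. For every $\rho>0$ there is $\delta>0$ such that
$$
\limsup_{t\to\infty}\|w_t\|\le\delta\quad\Longrightarrow\quad\limsup_{t\to\infty}\frac1t\sum_{j<t}\gamma_j\le\rho .
$$

In particular, $w_t\to0$ implies both $e_t\to0$ and $\frac1t\sum_{j<t}\gamma_j\to0$.

*Proof.* Statement 1 is contained in Lemma 1.

*Step 1: Accuracy of the sets $Y_t$.* Fix $k\ge1$. Proposition 1 with $\rho=r2^{-k-1}$ yields a rule $\pi_i$ of level $k$ and a bound $\delta_k>0$. Put $\tau_k:=F_i$, and suppose that
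$$
t\ge\tau_k,\qquad\|w_j\|\le\delta_k\quad\text{for all }j\in\mathbb I_{[t-\tau_k,t-1]}. \tag{14}
$$
No run of $\pi_i$ within this interval fails, so $\pi_i$ is available at time $t$. Either a run of level at least $k$ is already in progress, or Algorithm 1 starts one. Thus (14) implies
$$
\operatorname{diam}Y_t\le2^{-k},\quad\text{and no run of level below }k\text{ starts at time }t. \tag{15}
$$

*Step 2: Asymptotic rate.* If $\limsup_t\|w_t\|\le\delta_k/2$, then (14) holds for all large $t$. By (15), the runs of level below $k$ make finitely many requests in total. Lemma 1 bounds the asymptotic rate by $r2^{1-k}$. Taking $k$ large proves statement 3.

*Step 3: Large times.* We claim that for every $\varepsilon>0$ there are $\delta>0$ and $\tau\ge1$ such that
$$
t\ge\tau\ \text{ and }\ \max_{j\in\mathbb I_{[t-\tau,t-1]}}\|w_j\|\le\delta\quad\Longrightarrow\quad\|e_t\|\le\varepsilon. \tag{16}
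$$
Take $N$ and $\nu$ from Lemma 2, and choose $k$ with $2^{-k}\le\nu$. Let $\bar w:=\max_{w\in\mathbb W}\|w\|$. Since $M_t\to\infty$, we can choose $\delta\le\min\{\nu,\delta_k\}$ and $\tau\ge N+\tau_k$ such that, for all $t\ge\tau$,
$$
M_t\ge N,\qquad\eta^{M_t}\Delta^2+\frac{\eta^\tau\bar w^2+\delta^2}{1-\eta}\le\eta^N\nu^2. \tag{17}
$$

Under the premise of (16), the true trajectory has cost at most $\eta^N\nu^2$ by (17). The minimizer therefore satisfies $\|\hat w_{j|t}\|\le\nu$ for $j\in\mathbb I_{[t-N,t-1]}$. Condition (14) holds at each of these times $j$. By (4) and (15), the true and estimated outputs differ there by at most $\nu$. Lemma 2 now gives (16).

*Step 4: Small times.* For each fixed $t$, we claim that $e_t\to0$ uniformly as
$$
\max\{\|e_0\|,\|w_0\|,\dots,\|w_{t-1}\|\}\to0 .
$$
This is trivial for $t=0$. For $t\ge1$, the optimal cost is at most $\|e_{t-M_t}\|^2+\sum_{j<t}\|w_j\|^2$, which tends to zero by induction. Hence $\hat x_{t-M_t|t}-x_{t-M_t}$ and all $\hat w_{j|t}$ tend to zero uniformly. The claim follows from the uniform continuity of $f$.

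After decreasing $\delta$ in (16), we therefore also have $\|e_t\|\le\varepsilon$ whenever $t<\tau$ and $\|e_0\|,\|w_0\|,\dots,\|w_{t-1}\|\le\delta$.

*Step 5: The $\mathcal{KL}$ bound.* We may assume $\Delta>0$. For $i\ge1$, let $\delta_i'$ and $\tau_i'$ be the constants of Steps 3 and 4 for $\varepsilon=2^{-i}\Delta$. Define
$$
\beta(s,a):=s2^{-a}+\sum_{i\ge1}2^{1-i}\Delta\,\min\{1,s/\delta_i'\}\,\min\{1,2^{\tau_i'-a}\}.
$$
The series converges uniformly, so $\beta\in\mathcal{KL}$.

If $e_t\ne0$, choose $i\ge1$ with $2^{-i}\Delta<\|e_t\|\le2^{1-i}\Delta$. By Steps 3 and 4, one of the argument pairs $(s,a)$ in (2) satisfies $s>\delta_i'$ and $a<\tau_i'$. For this pair, $\beta(s,a)\ge2^{1-i}\Delta\ge\|e_t\|$. This proves statement 2. ∎

Since Assumption 1 is necessary for RGAS, we obtain a characterization.

**Corollary 1.** For a system (1) that satisfies Assumption 2, the following are equivalent:

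1. Assumption 1 holds.
2. There is an RGAS estimator that receives all measurements.
3. For every $r\in(0,1]$, the estimator (3)–(4) with Algorithm 1 is RGAS.

**Remark 2.** Assumption 2 is used only to construct the set $G$, and what matters is that the exponential growth rate in (11) does not depend on $\sigma$. For a system without inputs, it can be replaced by finite topological entropy of $f(\cdot,0)$, with $G$ a minimal $(T,a)$-spanning set. If all measurements are sent, then $Y_t=\{y_t\}$, and Steps 3–5 prove RGAS under Assumption 1 alone.

**Remark 3.** The theorem has the following limitations.

- The function $\beta$ depends on the system and on $r$, and the enumeration of all rules makes the times $\tau_k$ extremely large.
- Events may occur in bursts. No minimum inter-event time is guaranteed.
- In contrast to [13], the sets must be compact, stability is asymptotic rather than exponential, and the optimization problem is solved at every step.
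- For a fixed horizon $M_t=\min\{t,M\}$, the proof gives only the practical bound (16). It does so whenever $M\ge N$ and $\eta^M\Delta^2<\eta^N\nu^2$, a condition that depends on $\varepsilon$ but not on $r$.

## V. Systems with Non-Lipschitz Dynamics

For a concave $\varphi\in\mathcal K$, the ratio $\varphi(s)/s$ either stays bounded or tends to infinity as $s\to0$. In the first case, maps with modulus of continuity $\varphi$ are Lipschitz. We now show that in the second case no saving need be possible. This covers all Hölder moduli with exponent below one, and also moduli that behave like $s\log(1/s)$.

We consider arbitrary deterministic, Borel measurable ETMs and estimators with a fixed prior. Both may know the model. Feedback from the estimator is included, since it is a function of past outputs.

**Theorem 2 (Sharpness of the Lipschitz condition).** Let $\varphi\in\mathcal K$ be concave, with $\varphi(s)/s\to\infty$ as $s\to0$. There is a system
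$$
x_{t+1}=\operatorname{sat}_{[0,1]}\big(g(x_t)+w_t\big),\qquad y_t=h(x_t)\in\mathbb R^3,
$$
with $\mathbb X=[0,1]$ and $\mathbb W=[-1,1]$, that has the following properties.

1. The map $h$ is Lipschitz, and $|g(x)-g(\tilde x)|\le c\,\varphi(|x-\tilde x|)$ for some constant $c$.
2. Assumption 1 holds. Hence an RGAS estimator exists if all measurements are sent.
3. If a measurable scheme achieves $e_t\to0$ on every nominal trajectory, then $\frac1t\sum_{j<t}\gamma_j\to1$ on some nominal trajectory.

*Proof.* *Step 1: Dynamics on a tree.* Put $N_1:=1$ and $N_{i+1}:=2^iN_i$. Choose integers $1\le D_1<D_2<\cdots$ such that
$$
\varphi(s)\ge16^{N_{i+2}}\,s\qquad\text{for }0\le s\le4^{-D_i}. \tag{18}
$$

Build a rooted tree as follows. Layer $1$ consists of the root. Each node of layer $i$ has $2^i$ successors in layer $i+1$, and it is joined to the $a$-th of them by a separate path of $aD_i$ edges. Thus layer $i$ has $N_i$ nodes. The nodes of the layers are *observed*, and the interior nodes of the paths are not.

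Let $B_d$ be the number of nodes at depth $d$. The tree has no leaves, so $B_d$ is nondecreasing. All nodes of layer $i+1$ have depth at least $D_i$, so
$$
B_d\le N_{i+1}\qquad\text{for }d\le D_i. \tag{19}
$$

A configuration $\xi$ assigns a bit to every node. In one time step, each bit is replaced by the sum modulo two of the bits of its children. These dynamics are linear modulo two. If one initial bit is flipped, the flip moves one edge towards the root at each step and then leaves the tree.

*Step 2: Embedding in an interval.* Number the nodes $v=1,2,\dots$ in order of depth. Identify $\xi$ with the point
$$
x=\tfrac14+\sum_v\xi_v4^{-v}.
$$
These points form a compact set $Z\subset(0,1)$, and the tree dynamics define a map $g:Z\to Z$.

Suppose that $x,\tilde x\in Z$ first differ at node $v$, of depth $d$. Then
$$
\tfrac23\,4^{-v}\le|x-\tilde x|\le\tfrac43\,4^{-v}\le4^{-d}. \tag{20}
$$
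Their images agree at all depths up to $d-2$, and hence at all nodes numbered up to $v-2B_d$. It follows that
$$
|g(x)-g(\tilde x)|\le16^{B_d}|x-\tilde x| .
$$
If $D_i<d\le D_{i+1}$, the right-hand side is at most $\varphi(|x-\tilde x|)$ by (18)–(20). If $d\le D_1$, it is at most $256|x-\tilde x|\le256\,\varphi(|x-\tilde x|)/\varphi(1)$ by concavity.

So $g$ has modulus $c\varphi$ on $Z$ for some $c$. Since $\varphi$ is subadditive, McShane's formula $\min_{z\in Z}\{g(z)+c\varphi(|x-z|)\}$ extends $g$ to $[0,1]$ with the same modulus [19].

On $Z$, define $h_0(x):=\sum_{v\text{ observed}}\xi_v4^{-v}$. By (20), this map is Lipschitz, and we extend it to a Lipschitz map on $[0,1]$. Set
$$
h(x):=\big(h_0(x),\ \operatorname{dist}(x,Z),\ x\operatorname{dist}(x,Z)\big).
$$
This establishes statement 1.

*Step 3: Detectability.* If $x_0\notin Z$, then $y_0$ determines $x_0$. If $x_0\in Z$, the output shows this, the nominal trajectory stays in $Z$, and $y_t$ reveals exactly the observed bits.

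Each node has finitely many nearest observed strict descendants. Once $t$ exceeds the distances to them, its bit at time $t$ is a sum of their bits at earlier times. Thus any fixed number of leading bits of $x_t$ is determined by $y_0,\dots,y_{t-1}$ for all sufficiently large $t$, uniformly in $x_0$. With (20) and Remark 2, this proves statement 2.

*Step 4: Flips that avoid the transmissions.* Fix $\varepsilon\in(0,1)$, and choose $k$ with $6\cdot2^{-k}\le\varepsilon/4$. Let $K\subseteq\mathbb I_{[0,T-1]}$ be a set of at most $(1-\varepsilon)T$ transmission times. Let $H$ consist of all integers $t<T$ outside $K$, including the negative ones.

Set $H_i:=H$ whenever $D_i\ge T$. For the smaller indices, use the downward recursion
$$
H_i=\{t\in H_{i+1}:\ t-aD_i\in H_{i+1}\text{ for some }a\in\mathbb I_{[1,2^i]}\}. \tag{21}
$$
Every $H_i$ contains all negative integers, and (21) holds for all $i$.

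For $t\in H_{i+1}\setminus H_i$, consider the set $\{t-aD_i:a\in\mathbb I_{[0,2^i]}\}$. It meets $H_{i+1}$ only in its largest element, so it lies in $\mathbb I_{[0,T-1]}$. If two such sets intersected, one would contain the largest element of the other. They are therefore disjoint, and $|H_{i+1}\setminus H_i|\le2^{-i}T$. Summing over $i\ge k$ yields
$$
|H_k\cap\mathbb I_{[0,T-1]}|\ge(\varepsilon-2^{1-k})T. \tag{22}
$$

Take a node $v$ of layer $k$ and a time $t\in H_k$ with $t\ge0$. Put $(v_k,t_k):=(v,t)$. As long as $t_i\ge0$, use (21) to choose $a$ with $t_{i+1}:=t_i-aD_i\in H_{i+1}$, and let $v_{i+1}$ be the $a$-th successor of $v_i$. This produces a descending path from $v$ with more than $t$ edges. Let $\omega(v,t)$ be the node on it at distance $t$ from $v$.

A flip of the initial bit at $\omega(v,t)$ passes the observed nodes $v_i$ with $t_i\ge0$ at the times $t_i$, none of which belongs to $K$. It therefore changes no transmitted bit of a layer $i\ge k$. Within layer $k$, it changes only the bit of $v$ at time $t$. In particular, distinct pairs $(v,t)$ give distinct nodes $\omega(v,t)$.

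*Step 5: Counting.* Draw the initial bits independently and uniformly, and set $w\equiv0$. From $\hat x_t$, form a guess of the layer-$k$ bits at time $t$ by reading them from the nearest point of $Z$, taking the smaller point in a tie. Let $\mathcal B_T$ be the event that both of the following hold:

- at most $(1-\varepsilon)T$ of the first $T$ measurements are sent;
- the guess is correct at all times $t$ with $\varepsilon T/2\le t<T$.

Fix $K$ as in Step 4. Consider the nodes $\omega(v,t)$ with $v$ in layer $k$, $t\in H_k$ and $t\ge\varepsilon T/2$. By (22), their number $R$ satisfies
$$
R\ge N_k\big((\varepsilon/2-2^{1-k})T-1\big).
$$
Condition on all other initial bits. The $2^R$ remaining assignments give pairwise different sequences of layer-$k$ bits over the times $\varepsilon T/2\le t<T$.

Among the assignments whose transmission set is $K$, the received data depend only on the bits of layers $1,\dots,k-1$ during $\mathbb I_{[0,T-1]}$. These assignments thus produce at most $2^{(N_1+\dots+N_{k-1})T}$ sequences of guesses. Each sequence is correct for at most one assignment.

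There are at most $2^T$ sets $K$, and $1+N_1+\dots+N_{k-1}\le2N_{k-1}=2^{2-k}N_k$. Summing over $K$ gives
$$
\Pr(\mathcal B_T)\le2^{N_k\left(1-(\varepsilon/2-6\cdot2^{-k})T\right)}\le2^{N_k(1-\varepsilon T/4)} .
$$
By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal B_T$ occur.

On the other hand, $e_t\to0$ and (20) imply that the guess is correct for all large $t$. So, almost surely, more than $(1-\varepsilon)T$ of the first $T$ measurements are sent for all large $T$. Applying this with $\varepsilon=1/2,1/3,\dots$ proves statement 3. ∎

## VI. Examples

### A. Example 1: Time- and self-triggered sampling

Call a scheme *self-triggered* if $\gamma_t$ is determined by the data that the estimator has before time $t$. This includes all fixed schedules. The following example shows that Theorem 1 has no analogue for such schemes, even with a known model and exponential detectability.

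Let $g(s):=s\cos(2\pi\log s)$ for $s>0$, and $g(0):=0$. This function has a Lipschitz constant below $10$. For an integer $a\ge1$, consider
$$
x_{t+1}=\operatorname{sat}_{[-1,1]}\big(2^{a+1}g(x_t^+)+2^{-4}g(x_t^-)\big),\qquad y_t=x_t^+,
$$
where $x^\pm:=\max\{\pm x,0\}$. The system is Lipschitz. It is also exponentially i-IOSS, because
$$
|x_{t+1}-\tilde x_{t+1}|\le\tfrac58|x_t-\tilde x_t|+10\cdot2^{a+1}|y_t-\tilde y_t| .
$$

**Proposition 2.** For this system, every deterministic self-triggered RGAS scheme satisfies $\liminf_{t\to\infty}\frac1t\sum_{j<t}\gamma_j\ge a/(a+5)$ along the zero trajectory with $\hat x_0=0$.

*Proof.* Let $I_j:=[2^{j-1},2^j]$. Since $g(2^j)=2^j$ and $g(2^{j-1/2})=-2^{j-1/2}$, the set $g(I_j)$ contains both $I_{j-1}$ and $-I_{j-1}$. Before saturation, the image of $I_j$ under the dynamics therefore contains $\pm I_{j+a}$, and the image of $-I_j$ contains $\pm I_{j-5}$.

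Let $\gamma$ be the schedule along the zero trajectory, and put $c_t:=\sum_{j<t}\big(a-(a+5)\gamma_j\big)$. If the claim fails, there are times $t$ at which $c_t=\max_{s\le t}c_s$ is arbitrarily large.

For such a $t$, start from a point $x_t\in I_0$ and choose preimages backwards in time. This gives a trajectory with $|x_s|\in I_{c_s-c_t}$ for $s\le t$, in which $x_s$ is negative for $s<t$ exactly when $\gamma_s=1$. The saturation is inactive along it.

By induction, this trajectory produces the same schedule and the same received data as the zero trajectory before time $t$. Hence $\hat x_t=0$. But $|x_t|\ge1/2$ and $|x_0|\le2^{-c_t}$, which contradicts (2) for large $c_t$. ∎

The required rate approaches one as $a$ grows, whereas Algorithm 1 works at every positive rate for every $a$.

### B. Example 2: An unbounded state space

Without compactness, locally Lipschitz dynamics do not suffice. Consider
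$$
x_{t+1}=x_t^2+w_t,\qquad y_t=x_t^2
$$
on $\mathbb R$, with $|w_t|\le1$. Since $x_{t+1}=y_t+w_t$, this system is exponentially i-IOSS. An RGAS scheme with an exact prior has error at most $\Gamma:=\beta(1,0)$.

Given the outputs up to time $t-1$, the choices $w_{t-1}=\pm1$ lead to values of $y_t$ that differ by $4y_{t-1}$. If neither value is sent, both give the same estimate $\hat x_{t+1}$. Taking $w_t=0$ shows that this is impossible when $4y_{t-1}>2\Gamma$. For large $x_0$, this inequality holds at all times. The disturbance can thus be chosen step by step to force a transmission at every $t\ge1$.

## VII. Conclusion

On compact sets and with Lipschitz nominal dynamics, a system that can be estimated robustly from all of its measurements can be estimated robustly from an arbitrarily small fraction of them. Over an ideal channel, one trigger selects these measurements for all such systems, without a model or feedback. The statement fails for every weaker concave modulus of continuity, and it fails for deterministic self-triggered sampling. Natural next steps are efficient versions of the rule (13) for structured models, and an extension to globally Lipschitz systems on unbounded sets.
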